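# Baillon's Ergodic Theorem for Asymptotically κ-Strict Pseudocontractions in Infinite Dimensions: Failure for Every κ > 0 and a Defect of Order √κ

Claude

*Autonomous unpublished manuscript*

We ask whether the Cesàro means of a bounded orbit of an asymptotically κ-strict pseudocontractive mapping in the intermediate sense converge weakly in a real Hilbert space, as they do for κ = 0. We prove that their weak cluster points form a set of diameter at most $2\sqrt\kappa\,r$, where $r$ is the asymptotic radius of the orbit. In infinite dimensions the constant is attained on a nonconvex domain, and the order $\sqrt\kappa$ is attained on a ball. For every $\kappa\in(0,1)$ we construct mappings of the whole space all of whose iterates are κ-strict pseudocontractions. Their fixed point set and the weak asymptotics of one orbit can be prescribed independently, as any nonempty bounded closed convex set and any bounded sequence in a closed subspace of infinite codimension. For $0<\kappa<1$, weak mean convergence holds for all bounded orbits of the class on a closed convex set if and only if that set is boundedly compact.

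## 1. Introduction

In what follows $H$ is a real Hilbert space, $P_D$ is the metric projection onto a nonempty closed convex set $D$, and $\operatorname{Fix}(S)$ is the fixed point set of a mapping $S$. Weak convergence is written $\rightharpoonup$.

**Definition 1.** Let $C\subset H$ be nonempty and let $0\le\kappa<1$.

(i) A mapping $T:C\to H$ is a *κ-strict pseudocontraction* [1] if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|x-Tx-(y-Ty)\|^2,\qquad x,y\in C.$$

(ii) A mapping $S:C\to C$ is *asymptotically κ-strict pseudocontractive in the intermediate sense* [2] if there are nonnegative sequences $\gamma_n\to0$ and $c_n\to0$ such that
$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|x-S^nx-(y-S^ny)\|^2+c_n\tag{1}$$
for all $x,y\in C$ and $n\ge1$.

The case $c_n=0$ is due to Kim and Xu [3]. The convergence theory of these classes rests on damping. For instance, the regularized extragradient scheme of Ceng and Ho [4, Theorem 30] uses $S$ through $\delta_nI+(1-\delta_n)S^n$ with $\delta_n\ge\kappa$, and it requires $\gamma_n$ and $c_n$ to be summable. Its iterates $x_n$ converge weakly, and the limit is $\lim_nP_Fx_n$ when the solution set $F$ is bounded.

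For nonexpansive mappings, a conclusion of the same form is obtained by averaging the undamped orbit. Put
$$\sigma_N(x)=\frac1N\sum_{n=1}^NS^nx .$$

**Theorem B** (Baillon [5]; see also [6]). *Let $S$ be a nonexpansive self-mapping of a closed convex set $C\subset H$ with $\operatorname{Fix}(S)\ne\emptyset$. For each $x\in C$, the means $\sigma_N(x)$ converge weakly to $\lim_nP_{\operatorname{Fix}(S)}S^nx$.*

The convergence is strong when $S$ is odd [7]. The orbit itself converges weakly if all its weak cluster points are fixed (Pazy [6]), or if $S^{n+1}x-S^nx\rightharpoonup0$ (Bruck [8]).

Weak mean convergence was extended to asymptotically nonexpansive mappings by Hirano and Takahashi [9], and to the intermediate sense by Oka [10]. Neither extension needs summable errors. Djafari Rouhani [11] dispensed with convexity of the domain. The recent counterexamples of Bauschke and Tung [12, 13] concern strong convergence of the means of nonexpansive mappings, for which weak convergence always holds.

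All these results belong to the case κ = 0. It is natural to ask whether orbit averaging also works for the mappings of [2–4], at least when κ is small. Applying Theorem B to $\kappa I+(1-\kappa)S$, when that mapping is nonexpansive, changes the orbit and does not answer the question. We know of no earlier treatment of it.

In this paper we answer the question. Section 3 bounds the possible failure of weak mean convergence by $2\sqrt\kappa$ times the asymptotic radius of the orbit. Section 4 shows that in infinite dimensions a failure of this order occurs on convex domains for every $\kappa\in(0,1)$, even with $\gamma_n=c_n=0$. The same construction shows that the theorem for odd mappings and the criteria of Pazy and Bruck do not extend to any κ > 0. It also determines the closed convex domains on which weak mean convergence survives.

## 2. Preliminaries

The facts in this section are elementary or classical. We include proofs in the form needed later.

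**Lemma 2.** *Let $T:D\to H$ be a $k$-strict pseudocontraction.*

(i) *$T$ is $\frac{1+k}{1-k}$-Lipschitzian.*

(ii) *If $D$ is closed and convex and $0<k<1/2$, then $TP_D$ is a $\frac{k}{1-k}$-strict pseudocontraction on $H$.*

*Proof.* Expanding the square shows that $kI+(1-k)T$ is nonexpansive, which gives (i).

For (ii), let $w=(I-TP_D)z-(I-TP_D)z'$ and $g=(I-P_D)z-(I-P_D)z'$. Since $P_D$ is firmly nonexpansive,
$$\|TP_Dz-TP_Dz'\|^2\le\|z-z'\|^2-\|g\|^2+k\|w-g\|^2 .$$
Now use $\|w-g\|^2\le\|w\|^2/(1-k)+\|g\|^2/k$. ∎

A *Banach limit* is a positive, shift-invariant linear functional $\mu$ on $\ell^\infty$ with $\mu(1)=1$. We write $\mu_i$ to indicate the variable on which it acts. The *barycenter* $z$ and the *variance* $v$ of a bounded sequence $\{x_i\}\subset H$ are defined by
$$\langle z,y\rangle=\mu_i\langle x_i,y\rangle\quad(y\in H),\qquad v=\mu_i\|x_i-z\|^2 .$$

**Lemma 3.** *With this notation, the following hold.*

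(i) *$\mu_i\|x_i-y\|^2=v+\|z-y\|^2$ for every $y\in H$.*

(ii) *$\mu'_n\,\mu_i\|x_i-x_{i+n}\|^2\le2v$ for every Banach limit $\mu'$.*

(iii) *Every weak cluster point of the Cesàro means of $\{x_i\}$ is the barycenter for some Banach limit.*

*Proof.* Part (i) follows by expanding the square. For (iii), take an ultrafilter limit of the Cesàro functionals along the given subsequence.

For (ii), put $\phi(n)=\mu_i\langle x_i-z,x_{i+n}-z\rangle$. Then $\mu_i\|x_i-x_{i+n}\|^2=2v-2\phi(n)$. For finitely many real numbers $t_j$,
$$\sum_{j,l}t_jt_l\,\phi(|j-l|)=\mu_i\Big\|\sum_jt_j(x_{i+j}-z)\Big\|^2\ge0 .$$
By Herglotz's theorem, $\phi(n)=\int e^{int}\,d\lambda(t)$ for a finite positive measure $\lambda$ on $(-\pi,\pi]$. By dominated convergence, the averages of $\phi$ over $N$ consecutive indices tend to $\lambda(\{0\})$, uniformly in the first index. Hence $\mu'(\phi)=\lambda(\{0\})\ge0$. ∎

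Let $\{e_k\}_{k\in\mathbb Z}$ be orthonormal, let $X$ be its closed span, and let $U$ be the shift $Ue_k=e_{k+1}$. For $x\in X$ we write $x(k)=\langle x,e_k\rangle$ and $\|x\|_\infty=\max_k|x(k)|$. The next lemma is the discrete Agmon inequality. Its constant does not depend on $n$.

**Lemma 4.** *For $x\in X$ and $n\ge1$, we have $\|x\|_\infty^2\le\|x\|\,\|x-U^nx\|$.*

*Proof.* Telescoping in both directions along $k+n\mathbb Z$ gives
$$2x(k)^2\le\sum_{j\in\mathbb Z}\big|x(k+jn)^2-x(k+jn-n)^2\big|\le\|x-U^nx\|\,\|x+U^nx\| .$$
Finally, $\|x+U^nx\|\le2\|x\|$. ∎

A closed set is *boundedly compact* if its closed bounded subsets are compact.

**Lemma 5.** *Let $C\subset H$ be closed, convex and not boundedly compact. Then there are $w\in C$, $\eta>0$ and an orthonormal sequence $\{g_k\}$ such that $w+\eta g_k\in C$ for every $k$.*

*Proof.* After a translation, $C$ contains $0$ and a weakly null sequence whose norms are at least some $\delta>0$. The projections of this sequence onto any finite-dimensional subspace tend to zero. We can therefore select linearly independent terms $u_1,u_2,\dots$ whose Gram–Schmidt vectors
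$$v_k=u_k-\sum_{j<k}c_{kj}u_j$$
satisfy $|c_{kj}|\le2^{-j}$ and $\|v_k\|\ge\delta/2$.

Put $w=\frac14\sum_j2^{-j}u_j$. Both $w$ and $w+v_k/4$ are combinations of the $u_j$ with nonnegative coefficients of sum at most $3/4$, so they belong to $C$. Take $g_k=v_k/\|v_k\|$ and $\eta=\delta/8$. ∎

## 3. Approximate Ergodic Theorem

For a point $x$ with bounded orbit, let $\Omega(x)$ be the set of weak cluster points of $\{\sigma_N(x)\}$. The asymptotic radius of the orbit is
$$r(x)=\inf_{y\in H}\limsup_{n\to\infty}\|S^nx-y\| .$$
In this section we estimate the diameter of $\Omega(x)$. We use invariant means, as in Takahashi [14], and work only on the orbit, as in [11].

**Theorem 6.** *Let $C\subset H$ be nonempty, and let $S:C\to C$ be asymptotically κ-strict pseudocontractive in the intermediate sense. Suppose that $x\in C$ has a bounded orbit. Then:*

(a) *$\operatorname{diam}\Omega(x)\le2\sqrt\kappa\,r(x)$;*

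(b) *if the orbit is relatively compact, then $\{\sigma_N(x)\}$ converges strongly.*

*Proof.* Put $x_n=S^nx$. Since the orbit is bounded, (1) gives nonnegative numbers $\eta_n\to0$ such that, for all $i,j$,
$$\|x_{i+n}-x_{j+n}\|^2\le\|x_i-x_j\|^2+\kappa\|(x_i-x_{i+n})-(x_j-x_{j+n})\|^2+\eta_n .\tag{2}$$

(a) Let $z,z'\in\Omega(x)$ and $\delta=\|z-z'\|$. By Lemma 3(iii), these points are the barycenters for Banach limits $\mu,\mu'$. Denote the corresponding variances by $v,v'$.

Apply $\mu$ to (2) in the variable $i$. The sequence $\{x_i-x_{i+n}\}_i$ has barycenter zero, so
$$\|z-x_{j+n}\|^2\le\|z-x_j\|^2+\kappa\big(\mu_i\|x_i-x_{i+n}\|^2+\|x_j-x_{j+n}\|^2\big)+\eta_n .$$
Next apply $\mu'$ in the variable $n$. Lemma 3 gives
$$v'+\delta^2\le\|z-x_j\|^2+\kappa\big(2v+v'+\|x_j-z'\|^2\big).$$
Applying $\mu$ in the variable $j$, we obtain
$$v'-v+(1-\kappa)\delta^2\le\kappa(3v+v').$$
Adding the same inequality with $\mu$ and $\mu'$ interchanged yields
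$$(1-\kappa)\delta^2\le2\kappa(v+v').\tag{3}$$

For every $y\in H$, Lemma 3(i) also gives
$$v+v'+\tfrac12\delta^2\le v+v'+\|z-y\|^2+\|z'-y\|^2\le2\limsup_n\|x_n-y\|^2 .$$
Thus $v+v'\le2r(x)^2-\delta^2/2$. Substituting this in (3) gives $\delta^2\le4\kappa\,r(x)^2$.

(b) This is the classical equicontinuity argument. Taking square roots in (2), we find
$$(1-\sqrt\kappa)\,\|x_{i+n}-x_{j+n}\|\le2\|x_i-x_j\|+\sqrt{\eta_n}.$$
For each fixed $i$ we have $\sigma_N(x_i)-\sigma_N(x)\to0$. Using finite nets in the orbit and the last inequality, we get
$$\sup_i\|\sigma_N(x_i)-\sigma_N(x)\|\to0 .$$
Let $z$ be the barycenter of the orbit for some Banach limit. It is also the barycenter of $\{\sigma_N(x_i)\}_i$. Hence $\|z-\sigma_N(x)\|$ is bounded by the above supremum. ∎

For κ = 0, part (a) is weak convergence of the means. For positive κ its constant cannot be lowered.

**Example 7.** Let $0<\kappa<1$ and $c=\sqrt{\kappa/(1-\kappa)}$. Let $b$ be a unit vector orthogonal to $X$. Choose signs $s_n$ whose Cesàro means have both $1$ and $-1$ as cluster points. Put
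$$x_n=e_n+cs_nb,\qquad C=\{x_n:n\ge0\},\qquad Sx_n=x_{n+1}.$$
The mapping $S^n$ increases $\|x_i-x_j\|^2$ only when $s_i=s_j$ and $s_{i+n}\ne s_{j+n}$. The increase is then
$$4c^2=\kappa(4+4c^2)\le\kappa\|(x_i-x_{i+n})-(x_j-x_{j+n})\|^2 .$$
So every $S^n$ is a κ-strict pseudocontraction. Moreover,
$$\operatorname{diam}\Omega(x_0)=2c=2\sqrt\kappa\sqrt{1+c^2}\ge2\sqrt\kappa\,r(x_0),$$
and equality holds in Theorem 6(a).

## 4. Realization Theorem

Example 7 says nothing about convex domains. Each of its iterates can be extended to $H$ by Kirszbraun's theorem, but the extensions need not be powers of a single mapping. The difficulty on a convex set is that some differences are almost unchanged by $S^n$, and for those the last square in (1) leaves almost no room for expansion.

We overcome this by bending a convex set without changing its intrinsic geometry from one time to the next. We then retract onto the bent set, contracting by an amount proportional to the squared distance from it.

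Let $X$, $U$ and $\{e_k\}$ be as in Section 2, and let $Y=X^\perp$. Put
$$K_1=\Big\{x\in X:\sum_k|x(k)|\le1\Big\},\qquad K_+=\{x\in K_1:x(k)\ge0\text{ for all }k\}.$$
These sets are closed, convex and invariant under $U$.

**Theorem 8.** *Let $0<\kappa<1$ and $\varrho=10^{-4}\sqrt\kappa$. Let $K$ be $K_1$ or $K_+$. Let $\{b_k\}_{k\in\mathbb Z}$ be arbitrary unit vectors in $Y$, and let $Z$ be a closed convex subset of the unit ball of $Y$ with $0\in Z$. Then there is a mapping $S:H\to H$ with bounded range such that:*

(a) *every $S^n$ is a κ-strict pseudocontraction and is $(1+\kappa)$-Lipschitzian;*

(b) *$S(e_k+2\varrho b_k)=e_{k+1}+2\varrho b_{k+1}$ for all $k\in\mathbb Z$;*

(c) *$\operatorname{Fix}(S)=\varrho Z$;*

(d) *if $K=K_1$ and $Z=-Z$, then $S$ is odd;*

(e) *if $K=K_+$ and $Z=\{0\}$, then every value of $S$ has the form $x+tb_k$ with $x\in K_+$, $0\le t\le2\varrho$ and $k\in\mathbb Z$.*

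*Proof.* Put $\varepsilon=32\varrho$. The argument has six steps.

**Step 1. The invariant set.** For $0\le t\le1$ define
$$\alpha(t)=(t-\tfrac34)_+^2,\qquad \beta(t)=(\tfrac34-t)_+^2-2(\tfrac58-t)_+^2+(\tfrac12-t)_+^2 .$$
Both functions have 2-Lipschitz derivatives. The function $\beta$ is nonincreasing, equals $1/32$ on $[0,1/2]$, and satisfies $0\le\beta(t)\le(\frac34-t)_+^2$.

A point $x\in K$ has at most one coordinate of modulus greater than $1/2$. Define
$$a(x)=\varepsilon\sum_k\operatorname{sgn}(x(k))\,\alpha(|x(k)|)\,b_k,$$
$$B(x)=\varepsilon\beta(\|x\|_\infty)=\frac{\varepsilon}{32}+\varepsilon\sum_k\Big(\beta(|x(k)|)-\frac1{32}\Big).$$
Each sum has at most one nonzero term, and $\|a(x)\|=\varepsilon\alpha(\|x\|_\infty)$. Write $[x,y]=x+a(x)+y$ and set
$$M=\{[x,y]:x\in K,\ y\in B(x)Z\}.$$
A point of $M$ determines $x$ and $y$. The set $M$ is bounded. It is closed because $a$ and $B$ are continuous and $Z$ is closed and bounded.

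For $0\le\theta\le1$ define
$$V[x,y]=[Ux,y],\qquad L_\theta[x,y]=[\theta x,\theta y].$$
These are self-mappings of $M$, since $B(Ux)=B(x)$, $B(\theta x)\ge B(x)$, and $Z$ is convex and contains $0$.

**Step 2. Three estimates on $M$.** Let $p=[x,y]$ and $p'=[x',y']$ belong to $M$, and put $m=\|x-x'\|_\infty$. We claim that, for $t,\theta,\theta'\in[0,1]$ and $n\ge1$,
$$\operatorname{dist}\big((1-t)p+tp',M\big)\le4\varepsilon t(1-t)m^2,\tag{4}$$
$$\|V^nL_\theta p-V^nL_\theta p'\|^2\le\theta^2\big(\|p-p'\|^2+\tfrac12\varepsilon^2m^4\big),\tag{5}$$
$$\|V^nL_\theta p-V^nL_{\theta'}p\|\le2|\theta-\theta'|.\tag{6}$$

To prove (4), put
$$x_t=(1-t)x+tx',\qquad\bar a=(1-t)a(x)+ta(x'),\qquad\bar B=(1-t)B(x)+tB(x').$$
Along the segment from $x$ to $x'$, at most two indices contribute to the sums defining $a$ and $B$. A real function with 2-Lipschitz derivative differs from its linear interpolant between $u$ and $u'$ by at most $t(1-t)(u-u')^2$. Therefore
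$$\|a(x_t)-\bar a\|\le2\varepsilon t(1-t)m^2,\qquad|B(x_t)-\bar B|\le2\varepsilon t(1-t)m^2 .$$
By convexity, $(1-t)y+ty'=\bar B\zeta$ for some $\zeta\in Z$. Comparison with the point $[x_t,B(x_t)\zeta]\in M$ gives (4).

To prove (5), define $d\ge0$ by
$$d(p,p')^2=\|x-x'\|^2+\big(\|a(x)\|-\|a(x')\|\big)^2+\|y-y'\|^2 .$$
We first check that
$$\big|\,\|p-p'\|^2-d(p,p')^2\big|\le\tfrac14\varepsilon^2m^4 .\tag{7}$$
Assume $\|x\|_\infty\ge\|x'\|_\infty$, and put $u=\big|\|x\|_\infty-\frac34\big|$ and $u'=\big|\|x'\|_\infty-\frac34\big|$. There are three cases.

- Suppose $\|x\|_\infty\le3/4$. Then $a(x)=a(x')=0$, and the left side of (7) vanishes.
- Suppose $\|x'\|_\infty\le3/4<\|x\|_\infty$. Then $y=0$ and $a(x')=0$. The left side is $2|\langle a(x),y'\rangle|\le2\varepsilon^2u^2u'^2$, and $u+u'\le m$.
- Suppose $\|x'\|_\infty>3/4$. Then $y=y'=0$, and the left side is $2\big(\|a(x)\|\|a(x')\|-\langle a(x),a(x')\rangle\big)$. It vanishes if the dominant coordinates of $x$ and $x'$ have the same index and sign. Otherwise it is at most $4\varepsilon^2u^2u'^2$, and $u+u'\le1/2\le m$.

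Since $u^2u'^2\le(u+u')^4/16$, this proves (7).

The mapping $V$ preserves both $d$ and $m$. The mapping $L_\theta$ multiplies $m$ by $\theta$. It multiplies $d$ by at most $\theta$, because $\alpha'$ is nonnegative and nondecreasing, so that $|\alpha(\theta t)-\alpha(\theta t')|\le\theta|\alpha(t)-\alpha(t')|$. Applying (7) before and after $V^nL_\theta$ gives (5).

Finally, $\|x\|\le1$, $0\le\alpha'\le1/2$ and $\|y\|\le\varepsilon/32$. Hence the left side of (6) is at most $(1+\varepsilon/2+\varepsilon/32)|\theta-\theta'|$, which proves (6).

**Step 3. Nearest points.** Let
$$D=\{x+y:x\in K,\ y\in Y,\ \|y\|\le\varepsilon\}.$$
This closed convex set contains $M$. For $z\in D$, the distance $h=h(z)=\operatorname{dist}(z,M)$ is at most $2\varepsilon<1$.

We use the standard argument for weakly convex sets (cf. [15]), retaining the norm $\|\cdot\|_\infty$ in the error term. By (4), for all $p,p'\in M$,
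$$\|z-(1-t)p-tp'\|^2\ge h^2-8\varepsilon h\,t(1-t)m^2 .\tag{8}$$
Take $t=1/2$ and use $m\le\|p-p'\|$. The parallelogram law gives
$$\tfrac12\big(\|z-p\|^2+\|z-p'\|^2\big)-h^2\ge\big(\tfrac14-2\varepsilon h\big)\|p-p'\|^2\ge\tfrac18\|p-p'\|^2 .$$
Thus every minimizing sequence is Cauchy, and $z$ has a unique nearest point $\pi(z)\in M$.

Taking $p=\pi(z)$ in (8) and letting $t\downarrow0$, we obtain
$$\langle z-p,p'-p\rangle\le4\varepsilon hm^2\qquad(p'\in M).\tag{9}$$

**Step 4. The mapping on $D$.** Define $T:D\to M$ by
$$Tz=VL_{1-\tau(z)}\pi(z),\qquad\tau(z)=h(z)^2/32 .$$
On $M$ we have $T=V$. Consequently,
$$T^nz=V^nL_{1-\tau(z)}\pi(z)\qquad(n\ge1).\tag{10}$$

**Step 5. Every $T^n$ is a $(\kappa/4)$-strict pseudocontraction.** Fix $n\ge1$ and $z,z'\in D$. Primes refer to $z'$, and we may assume $h\ge h'$. Write $p=\pi(z)=[x,y]$ and $p'=\pi(z')=[x',y']$. Put
$$\xi=x-x',\qquad s=\|\xi\|,\qquad m=\|\xi\|_\infty,\qquad W=\|\xi-U^n\xi\|,$$
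$$\nu=(z-p)-(z'-p'),\qquad w=(z-T^nz)-(z'-T^nz').$$
Since $h-h'\le\|\nu\|$, we have
$$0\le\tau-\tau'\le h\|\nu\|/16 .\tag{11}$$

Adding (9) for $z$ and for $z'$ gives $\langle\nu,p-p'\rangle\ge-8\varepsilon hm^2$. Hence
$$\|p-p'\|^2\le\|z-z'\|^2-\|\nu\|^2+16\varepsilon hm^2 .\tag{12}$$

Let $Q=\big(\|p-p'\|^2+\frac12\varepsilon^2m^4\big)^{1/2}$, so that $Q\ge s$. From (5), (6), (10) and (11),
$$\|T^nz-T^nz'\|\le(1-\tau)Q+\frac{h\|\nu\|}{8}=(1-\tau)Q+\sqrt\tau\,\frac{\|\nu\|}{\sqrt2}.$$
By the Cauchy–Schwarz inequality, the square of the right side is at most
$$(1-\tau)Q^2+\tfrac12\|\nu\|^2\le Q^2-\tau s^2+\tfrac12\|\nu\|^2 .$$
Together with (12), this yields
$$\|T^nz-T^nz'\|^2\le\|z-z'\|^2-\frac{\|\nu\|^2}{2}-\frac{h^2s^2}{32}+16\varepsilon hm^2+\frac{\varepsilon^2m^4}{2}.\tag{13}$$

Lemma 4 gives $m^2\le sW$, and $s\le2$. Therefore
$$16\varepsilon hm^2\le\frac{h^2s^2}{64}+4096\,\varepsilon^2W^2,\qquad\frac{\varepsilon^2m^4}{2}\le2\varepsilon^2W^2 .$$
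Since $4098\,\varepsilon^2\le\kappa/20$, inequality (13) implies
$$\|T^nz-T^nz'\|^2\le\|z-z'\|^2-\frac{\|\nu\|^2}{2}-\frac{h^2s^2}{64}+\frac{\kappa}{20}W^2 .\tag{14}$$

It remains to compare $W$ with $\|w\|$. By (10), $P_XT^nz=(1-\tau)U^nx$, so
$$P_Xw=\xi-U^n\xi+P_X\nu+U^n\big(\tau\xi+(\tau-\tau')x'\big).$$
Using (11), $h\le1$ and $\|x'\|\le1$, we get $W\le\|w\|+\frac{17}{16}\|\nu\|+\frac1{32}hs$. Thus
$$W^2\le3\|w\|^2+4\|\nu\|^2+\frac{h^2s^2}{256}.$$
On substitution in (14), the last two terms are absorbed by the negative terms there. We conclude that
$$\|T^nz-T^nz'\|^2\le\|z-z'\|^2+\frac\kappa4\|w\|^2 .$$

**Step 6. Conclusion.** Put $S=TP_D$. Its range lies in $M\subset D$, so $S^n=T^nP_D$. By Lemma 2(ii), each $S^n$ is a $(\kappa/3)$-strict pseudocontraction. By Lemma 2(i), its Lipschitz constant is at most $(3+\kappa)/(3-\kappa)\le1+\kappa$. This proves (a).

We have $S=V$ on $M$ and $[e_k,0]=e_k+2\varrho b_k$, which gives (b).

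The fixed points of $S$ are the points $[x,y]\in M$ with $Ux=x$. This condition means $x=0$, and $B(0)=\varrho$. Hence (c) holds.

Under the assumptions of (d), the sets $M$ and $D$ are symmetric. The mappings $a$, $\pi$, $P_D$, $V$ and $L_\theta$ are odd, and $\tau$ is even. So $S$ is odd. Part (e) follows from the definition of $M$. ∎

**Corollary 9.** *Let $E$ be a closed subspace of $H$ of infinite codimension. Let $F\subset E$ be nonempty, bounded, closed and convex, and let $\{y_n\}_{n\ge0}$ be any bounded sequence in $E$. For every $\kappa\in(0,1)$ there are $z\in H$ and $S:H\to H$ with bounded range such that all iterates of $S$ are κ-strict pseudocontractions and*
$$\operatorname{Fix}(S)=F,\qquad P_ES^nz=y_n\quad(n\ge0),\qquad S^nz-y_n\rightharpoonup0 .$$
*If $F=-F$, then $S$ can be taken odd.*

*Proof.* Conjugation by translations and dilations preserves Definition 1(i). We may therefore assume that $0\in F$ and that $F$ and $\{y_n\}$ lie in the ball of radius $\varrho$ about $0$. No translation is needed if $F=-F$.

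Choose an orthonormal family $\{e_k,f_k:k\in\mathbb Z\}$ in $E^\perp$. Put $b_k=f_k$ for $k<0$, and
$$b_n=\frac{y_n}{2\varrho}+\Big(1-\frac{\|y_n\|^2}{4\varrho^2}\Big)^{1/2}f_n\qquad(n\ge0).$$
Apply Theorem 8 with $K=K_1$ and $Z=F/\varrho$, and let $z=e_0+2\varrho b_0$. The vectors $S^nz-y_n$ form a bounded orthogonal sequence in $E^\perp$, so they converge weakly to zero. ∎

These mappings restrict to self-mappings of every closed ball containing their range. The examples below therefore also exist on bounded closed convex domains.

**Corollary 10.** *Let $\dim H=\infty$ and $0<\kappa<1$. Each of the following occurs for some $z\in H$ and some odd mapping $S:H\to H$ with bounded range, all of whose iterates are κ-strict pseudocontractions.*

(i) *$\operatorname{Fix}(S)=\{0\}$, and $\{\sigma_N(z)\}$ does not converge weakly.*

(ii) *The orbit $\{S^nz\}$ converges weakly to a point that is not fixed.*

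(iii) *$S^{n+1}z-S^nz\rightharpoonup0$ and all weak cluster points of the orbit are fixed, but none of $\{S^nz\}$, $\{\sigma_N(z)\}$ and $\{P_{\operatorname{Fix}(S)}S^nz\}$ converges weakly.*

*Proof.* Apply Corollary 9 with $E=\mathbb Rb$, where $\|b\|=1$. Put $t_n=\sin\log(n+1)$. This sequence diverges, $t_{n+1}-t_n\to0$, and
$$\frac1N\sum_{n=1}^Nt_n=\frac{\sin\log N-\cos\log N}{2}+o(1).$$
For (i), take $F=\{0\}$ and $y_n=t_nb$. For (ii), take $F=\{0\}$ and $y_n=b$. For (iii), take $F=\{tb:|t|\le1\}$ and $y_n=t_nb$, and note that $P_FS^nz=y_n$. ∎

**Corollary 11.** *Let $\dim H=\infty$ and $0<\kappa<1$. There are a self-mapping $S$ of a closed ball, all of whose iterates are κ-strict pseudocontractions, and a point $z$ such that*
$$0<2\cdot10^{-4}\sqrt\kappa\,r(z)\le\operatorname{diam}\Omega(z)\le2\sqrt\kappa\,r(z).$$

*Proof.* In Theorem 8, take $Z=\{0\}$, $b_n=s_nb$ for $n\ge0$ with $s_n$ and $b$ as in Example 7, and $z=e_0+2\varrho b_0$. Then $\operatorname{diam}\Omega(z)=4\varrho$ and $0<r(z)\le2$. The upper bound is Theorem 6(a). ∎

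Recall that a summation matrix is *regular* if it maps every convergent real sequence to a sequence with the same limit. Steinhaus's theorem [16] states that every regular matrix fails to sum some sequence of zeros and ones.

**Corollary 12.** *Let $C\subset H$ be nonempty, closed and convex, and let $0<\kappa<1$. The following are equivalent.*

(i) *$C$ is boundedly compact.*

(ii) *For every $S:C\to C$ that is asymptotically κ-strict pseudocontractive in the intermediate sense, the Cesàro means of every bounded orbit converge strongly.*

(iii) *The same holds with weak convergence.*

(iv) *There is a regular matrix $(t_{Nn})$ such that $\sum_nt_{Nn}S^nx$ converges weakly as $N\to\infty$ whenever all iterates of $S:C\to C$ are κ-strict pseudocontractions and $x$ has a bounded orbit.*

*Proof.* Theorem 6(b) gives (i) ⇒ (ii). The implications (ii) ⇒ (iii) ⇒ (iv) are immediate.

Suppose that (i) fails, and let $(t_{Nn})$ be regular. Choose $s_n\in\{0,1\}$ such that $\sum_nt_{Nn}s_n$ has no limit as $N\to\infty$. Take $w$, $\eta$ and $\{g_k\}$ from Lemma 5, and relabel the orthonormal sequence as $\{e_k\}_{k\in\mathbb Z}\cup\{f_0,f_1\}$.

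Apply Theorem 8 with $K=K_+$, $Z=\{0\}$, $b_n=f_{s_n}$ for $n\ge0$, and $b_k=f_0$ for $k<0$. By (e), every value of $S$ is a combination of the $g_k$ with nonnegative coefficients of sum at most $2$. Hence $Jz=w+\eta z/2$ maps the range of $S$ into $C$.

Thus $\widetilde S=JSJ^{-1}$ restricts to a self-mapping of $C$ with bounded range, and all its iterates are κ-strict pseudocontractions. For $x=J(e_0+2\varrho b_0)\in C$,
$$\Big\langle\sum_nt_{Nn}\widetilde S^nx,\ f_1\Big\rangle=\langle w,f_1\rangle\sum_nt_{Nn}+\eta\varrho\sum_nt_{Nn}s_n .$$
The first term on the right converges and the second does not. So (iv) fails. ∎

**Remark 13.** The results relate to earlier work as follows.

(i) Theorem 6(a) extends the Hilbert space weak convergence statements of [5, 9, 10] to an estimate for every κ < 1. Corollary 10 shows that the conclusions of [5–10] quoted in the introduction extend to no positive κ in infinite dimensions.

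(ii) Corollary 12 is an ergodic counterpart of the theorem of Lin and Sternfeld [17], which characterizes compact convex sets by the fixed point property for Lipschitzian mappings. The mappings constructed here have fixed points.

(iii) Two questions are not settled here. On convex domains we have found the order of the best constant in Theorem 6(a), but not its value. Also, the divergent orbits above have steps of length at least $\sqrt2$. We do not know whether $\|S^{n+1}x-S^nx\|\to0$ forces weak convergence of a bounded orbit on a convex domain.

We end by showing why the simplest mapping with the same orbit cannot replace the one in Theorem 8.

**Example 14.** With $a$ and $D$ as in the proof of Theorem 8, put $T_0(x+y)=Ux+a(Ux)$ for $x+y\in D$. All iterates of $T_0$ are $\sqrt{1+\varepsilon^2}$-Lipschitzian, and $T_0$ has the orbit in Theorem 8(b). However, it satisfies (1) for no constant in $[0,1)$ in place of κ.

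To see this, fix an integer $q>64/\varepsilon^2$ and put
$$t=\frac1{8q},\qquad v=\sum_j\Big(1-\frac{|j|}{q}\Big)_+e_{jn},\qquad z'=\tfrac78e_0,\qquad x=z'+tv.$$
Let $y=\frac12\big(a(U^nx)-a(U^nz')\big)$ and $z=x+y$. Then $z,z'\in D$, $\|v-U^nv\|^2=2/q$ and $\|y\|\ge\varepsilon t/8$. Therefore
$$\big\langle(I-T_0^n)z-(I-T_0^n)z',\,z-z'\big\rangle=\frac{t^2}{q}-\|y\|^2\le-t^2\Big(\frac{\varepsilon^2}{64}-\frac1q\Big).$$
The right side is negative and independent of $n$. Inequality (1) would bound the left side below by $-\frac12\big(\gamma_n(\operatorname{diam}D)^2+c_n\big)$, which tends to zero.
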